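# How Large Must an Unpaid Bonus Be? Budget Bounds for Referral-Embedded Provision Point Mechanisms with Costly Pledges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Referral-embedded provision point mechanisms fund a public project by promising bonuses that fall due only if the campaign fails. Nothing is paid at a funded equilibrium, but a sponsor must be able to honour the promise. We determine how large his budget must be when pledging takes effort $c>0$ and the campaign runs for $T$ publicly observed rounds. We allow arbitrary finite menus and nonnegative bonus rules. We ask that every subgame perfect equilibrium of the complete-information game, pure or mixed, fund the project.

Suppose $n$ agents with a common value form a network of depth $d\le T$, and $n_k$ of them are at distance at least $k$ from the requester. The infimum budget that funds every project worth more than its target plus $nc$ is exactly
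$$c\cdot\max_{1\le k\le d}\left\lfloor \frac{n_k-1}{T-k+1}\right\rfloor .$$
Its worst case over networks is $c\lfloor (n-d)/(T-d+1)\rfloor$. If pledges are capped at equal shares and values are bounded, a constant fractional shortfall leaves an equilibrium whose funding probability is exponentially small in this budget. Without any cap, a target $h^0$ and values at most $\theta$, where $\theta\ge c$, require a budget of at least $ch^0/(8\theta T)-c(1+\ln(\theta/c))$, however many agents referrals can reach.

## 1 Introduction

A civic crowdfunding platform collects pledges for a public project and charges them only if they reach a target, the *provision point*. Chandra, Gujar and Narahari [6] added referrals to this process. A campaign under their *Referral-Embedded Provision Point Mechanisms* (REPPM) has four stages:

1. *The requester announces the campaign.* She sets a target and a deadline, and a sponsor offers bonuses.
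2. *Agents refer.* Those who know of the campaign may tell their neighbours.
3. *Agents pledge.* Each informed agent decides whether, when and how much to contribute.
4. *The campaign is settled.* If the target is met, the project is built and no bonus is due. Otherwise the pledges are returned and the sponsor pays the bonuses.

Their variant REPP-R builds on a mechanism with simultaneous pledges, and REPP-S on a sequential one. In both, the sponsor pays nothing at a funded equilibrium. He must nevertheless hold enough money to cover every outcome. We call this amount his *budget*, and ask how far any redesign of the bonuses can reduce it.

## 2 Problem Statement, Related Work, Our Contributions

**Problem Statement:** The budget of REPP-R is bounded in [6] by $B+nd\sigma$. There $B$ is the refund budget, $\sigma$ is a cap on one referral bonus, and $d$ is the diameter of the network. Agents act at no cost, so $B$ and $\sigma$ may be arbitrarily small. A footnote to the analysis of REPP-R suggests that the effort of contributing may impose a lower bound in practice, but gives none.

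We give each pledge a non-refundable effort cost $c$ and ask two questions.

1. What is the least budget with which every equilibrium funds the project?
2. Can a larger population, reached through referrals, make up for a smaller budget?

**Challenges in Bounding the Budget:** One might argue that every pledger must be insured against failure, so that the budget is about $nc$. This argument fails for three reasons.

First, the same money can insure different agents in different outcomes. Let $n\ge3$ agents simultaneously choose whether to pledge an equal share of the target. Pay slightly more than $c$ to a lone pledger, and pay the same to agent $i+1$ if exactly $i$ and $i+1\pmod n$ pledge. With at most one pledger, someone wants to join. In any other failing profile, an unpaid pledger wants to leave. So a budget just above $c$ removes all failing *pure* equilibria. A lower bound has to find mixed ones, without symmetry or monotonicity.

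Second, agents choose when to act, and an early pledge changes the game that later agents face.

Third, a bonus can induce an agent to pledge far more than her value. This may bring the target close enough for others to join without insurance.

**Related Work in Crowdfunding:** Bagnoli and Lipman [3] analysed provision point games. Tabarrok [17] introduced bonuses paid on failure, with fixed pledges, and Zubrickas [19] treated variable pledges. Later work rewards early contributions [4, 5], gives monotonicity conditions on bonus rules [7], and studies expected revenue [12]. These papers analyse particular families of rules. We know of no earlier lower bound on the budget over all bonus rules and timings.

**Related Work in Referrals and Coordination:** Referral rewards have been studied for queries [11] and for propagating transactions [2], where they are paid on success. Monderer and Tennenholtz [14] study promises that need not be paid, and count the payment at the implemented outcome. Work on unique implementation with externalities [9, 16, 18] likewise minimises the equilibrium payment. Marsh and Ranchal-Pedrosa [13] cap payments on every history, as we do, but study completion bounties against sabotage by coalitions.

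The idea that observed, irreversible moves prevent coordination failure goes back to Gale [8]. Pan [15] compares free and assigned timing under strategic complementarities, using monotone equilibria. An arbitrary bonus rule can destroy complementarity, so we cannot use that structure.

**Our Contributions:** The main results are three lower bounds, in the model of Section 3.

- Theorem 2 determines the optimal budget for every network and every deadline $T\ge d$, when agents have a common value and every socially desirable project must be funded.
- Theorem 3 shows that the transition at this budget is sharp when pledges are capped at equal shares. It holds even when the agents' surplus is large.
- Theorem 4 allows arbitrary pledge sizes, unequal bounded values and any population size. It answers the second question negatively.

The matching mechanism (Theorem 1) is simple. It runs Tabarrok's contract in batches, uses backward induction as in [8], and schedules the batches by Hu's algorithm [10]. Our contribution is to show that no other rule does better.

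## 3 Notation, Setup, and Assumptions

**Notation:** Let $N$ be a set of $n$ agents and $G$ a connected graph on $N\cup\{0\}$. Vertex $0$ is the requester, and her neighbours form the set $M$ of initially aware agents. An agent's *level* is her distance from $0$. The *depth* $d$ is the largest level, and $n_k$ is the number of agents of level at least $k$.

Agent $i$ has value $\theta_i\ge0$, and $\vartheta_S=\sum_{i\in S}\theta_i$. The target is $h^0>0$. Agent $i$ pledges $x_i$, taken to be $0$ if she never pledges, and $\chi=\sum_i x_i$. We write $\mathcal I$ for an indicator.

**Assumption-1 (Rounds).** The campaign has rounds $1,\dots,T$, with $T\ge d$. Moves within a round are simultaneous and become public when it ends. A referred agent is aware from the next round onward. A preliminary round $0$, for messages only, is allowed.

**Assumption-2 (Moves).** At each history, the mechanism offers each aware agent a finite menu that includes waiting. A move may contain a pledge of some amount $x\ge0$, referrals to neighbours, and a message. Each agent pledges at most once. Unaware agents wait.

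**Assumption-3 (Utilities).** Pledging costs $c>0$, and
$$u_i=\mathcal I_{\chi\ge h^0}(\theta_i-x_i)+\mathcal I_{\chi<h^0}\,b_i-c\,\mathcal I_{i\text{ pledged}}.$$
The bonuses $b_i\ge0$ are arbitrary functions of the complete history. The *budget* $L$ is the maximum of $\sum_i b_i$ over failing histories.

**Assumption-4 (Equilibrium).** As in [6], we analyse the game at a fixed value profile. An *equilibrium* is a subgame perfect equilibrium of this complete-information game, possibly mixed.

A *mechanism* consists of the menus and the bonus rule. The class includes REPP-R and REPP-S, with time divided into rounds and money on an arbitrarily fine grid. Our lower bounds allow the mechanism to depend on $G$.

**Definition 1.** A mechanism *guarantees funding* at a value profile if every equilibrium funds the project with probability one. It is *complete* on $G$ if it guarantees funding for every common value $\theta$ with $n\theta>h^0+nc$. Let $L^*(G,T)$ be the infimum of the budgets of complete mechanisms.

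In the terminology of [6], this inequality says that the project is $(N,h^0+nc)$ socially desirable. The threshold cannot be lowered. Below it, the pledgers have negative total utility in every funded outcome, so by Lemma 1 below no equilibrium funds with certainty.

**Definition 2.** For $1\le k\le T$, a set $A\subseteq N$ is *$k$-late* if none of its members can pledge before round $k$.

In every mechanism, the $n_k$ agents of level at least $k$ are $k$-late. We put
$$m(G,T)=\max_{1\le k\le d}\left\lfloor\frac{n_k-1}{T-k+1}\right\rfloor .$$

## 4 Constructing Equilibria under Arbitrary Bonuses

We build equilibria by backward induction. Once equilibria have been chosen after all successors of a history $H$, the agents at $H$ face a finite *stage game* whose payoffs are their expected final utilities. Any Nash equilibrium of this game extends the construction to $H$. Two lemmas let us choose a suitable one.

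### 4.1 The Participation Inequality

Call play at a history *viable* if every pledging move used with positive probability gives its agent nonnegative expected utility. Equilibrium play is viable, because an agent who has not pledged can secure at least zero by always waiting.

**Lemma 1.** *Suppose play is viable at every history in a set $\mathcal H$. Let $J$ be the random set of agents who pledge at a history in $\mathcal H$. Then*
$$0\le L\Pr[\chi<h^0]-c\,\mathbb E|J|+\mathbb E\Big[\mathcal I_{\chi\ge h^0}\sum_{i\in J}(\theta_i-x_i)\Big].\tag{1}$$
*The same holds within any subgame.*

*Proof.* Consider the event that agent $i$ makes a given pledging move at a given history in $\mathcal H$. If it has positive probability, her expected utility conditional on it is nonnegative. For fixed $i$ these events are disjoint, so $\mathbb E\sum_{i\in J}u_i\ge0$. Now use $\sum_{i\in J}b_i\le L$. ∎

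### 4.2 The Toll Lemma

The next lemma uses a fictitious price-setting player, a device of Arrow and Debreu [1].

**Lemma 2.** *Let $\phi$ be a continuous function on the mixed profiles of a stage game. Suppose that $\phi<0$ at every profile in which nobody pledges, and that no viable profile has $\phi=0$. Then the stage game has a Nash equilibrium with $\phi<0$.*

*Proof.* Choose $\Pi>0$ larger than every stage payoff. Add a player who picks a toll $\pi\in[0,\Pi]$ and receives $\pi\phi$. Subtract $\pi$ from the payoff of every pledging move in this stage. All strategy sets are compact and convex, and each payoff is continuous and linear in its owner's strategy. Kakutani's theorem therefore gives an equilibrium.

Waiting gives an agent who has not pledged at least zero. So every pledging move in use has original payoff at least $\pi\ge0$. The profile is thus viable, and $\phi\ne0$.

If $\phi>0$, then $\pi=\Pi$, so nobody pledges and $\phi<0$, a contradiction. Hence $\phi<0$ and $\pi=0$, and the profile is an equilibrium of the original stage game. ∎

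Throughout, $Z$ denotes the number of agents who pledge in the current round. Given the history, it is a sum of independent Bernoulli variables. If $\mathbb EZ\le\mu$ and $a\ge0$, then
$$\mathbb E e^{aZ}\le e^{\mu(e^a-1)},\qquad \mathbb E[Ze^{aZ}]\le \mu e^a\,e^{\mu(e^a-1)}.\tag{2}$$
The first bound follows from $1+p(e^a-1)\le e^{p(e^a-1)}$. For the second, expand the factor $Z$ into its summands and apply the first bound to the remaining agents.

## 5 Embedding Milestones in REPPM: REPP-M

A *plan* consists of:

- a tree rooted at $0$ on a set $S$ of agents;
- a round $t_i\in\{1,\dots,T\}$ for each $i\in S$, later than the round of her parent, where $t_0=0$;
- positive pledges $(x_i)_{i\in S}$ that sum to $h^0$.

The agents assigned to one round form a *batch*, and the *width* of the plan is the size of its largest batch. A plan is *admissible* if its tree lies in $G$ and $\theta_i>x_i+c$ for every $i\in S$.

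The mechanism REPP-M is specified by a number $\gamma>0$, an *organiser* $o\in M$, and a finite list of plans. Every listed plan includes $o$ with the same pledge $x_o$.

1. In round $0$, the organiser selects a plan. If she waits, the campaign closes.
2. In round $t_i$, agent $i$ may wait or *comply*, that is, pledge $x_i$ and refer her children. If she is unaware or lacks the required edges, she can only wait.
3. If any member of the current batch waits, the campaign closes and no further pledges are accepted. Each member of that batch who complied, other than $o$, receives $c+\gamma$. Earlier batches receive nothing.

### 5.1 Equilibrium Analysis of REPP-M

**Theorem 1.** *If every listed plan has width at most $m+1$, then REPP-M has budget at most $m(c+\gamma)$. It guarantees funding whenever some listed plan is admissible. In particular, $L^*(G,T)\le c\,m(G,T)$.*

*Proof.* Step 1 bounds the budget, Steps 2 and 3 analyse the equilibria, and Step 4 supplies a plan.

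*Step 1:* Bonuses go to a single batch, at least one of whose members waited. So at most $m$ are paid.

*Step 2:* Suppose an admissible plan was selected. We show by backward induction that every batch complies if the campaign is still open. A member $i\ne o$ gets $0$ by waiting. By complying she gets $\theta_i-x_i-c>0$ if her whole batch complies, and $\gamma>0$ otherwise. So she complies. If the organiser is in the batch, she then strictly prefers to comply too.

*Step 3:* The organiser can therefore secure $\theta_o-x_o-c>0$. She never receives a bonus, and funding requires her pledge. A plan funded with probability $p$ thus gives her at most $p(\theta_o-x_o-c)$. Every plan she selects in equilibrium must have $p=1$.

*Step 4:* Let $m=m(G,T)$, so that $n_k\le(m+1)(T-k+1)$ for all $k\le d$. List all plans on $N$ with width at most $m+1$ and equal pledges $h^0/n$. By Lemma 3 in the Appendix, one of them has its tree in $G$. It is admissible whenever $n\theta>h^0+nc$. Let $\gamma\to0$. ∎

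**Explanation:** Each milestone releases the budget for the next batch. The list in Step 4 depends on the network only through $m$. Every agent pledges and refers in one move, so $c$ may cover both efforts.

The same budget serves unequal values known to the sponsor, provided every $\theta_i>c$ and $\vartheta_N>h^0+nc$. In that case, take pledges proportional to $\theta_i-c$.

## 6 Optimality of REPP-M

### 6.1 Equilibrium Analysis below the Budget

**Theorem 2.** *Consider a mechanism with a $k$-late set $A$, and let $t=T-k+1$. Suppose that $|A|>mt$ and $L<cm$ for an integer $m\ge1$. Then for every sufficiently small $\varepsilon>0$, at the common value $\theta=h^0/n+c+\varepsilon$, some equilibrium fails to fund the project with positive probability. Consequently,*
$$L^*(G,T)=c\,m(G,T).$$

*Proof.* Step 0 fixes constants and states an induction claim. Steps 1 to 3 prove the claim, and Step 4 treats the early rounds.

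*Step 0:* Put $\delta=h^0/n$, and call a pledge *large* if it exceeds $\delta$. The menus are finite, so there is $\Delta>0$ such that every large pledge is at least $\delta+2\Delta$. Let $\kappa=\Delta/(L+\Delta)$.

Set $\eta_0=1$. For $s=1,\dots,t$, put $C_s=n/\kappa+1/\eta_{s-1}$ and choose $\eta_s\in(0,\eta_{s-1})$ so small that
$$cm\,2^n(C_s\eta_s)^{1+1/n}\le (cm-L)\eta_s/2.\tag{3}$$
Take any $\varepsilon\in(0,\Delta]$ with $n\varepsilon<(cm-L)\eta_t/2$.

A large pledge yields at most $-\Delta$ on funding and at most $L$ on failure. Hence:

> (∗) In viable play, the failure probability conditional on a given agent making a large pledge is at least $\kappa$.

Call a history with $s\le t$ rounds left *tight* if it contains no large pledge and more than $ms$ agents have not pledged. We construct an equilibrium that fails with probability at least $\eta_s$ from every such history. At all other histories, choose any stage equilibrium.

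For $s=0$, fewer than $n$ agents have pledged, each at most $\delta$, so failure is certain.

*Step 1:* Let $H$ be tight with $s\ge1$ rounds left. We apply Lemma 2 with $\phi=\eta_s-\Pr[\chi<h^0]$.

If $Z\le m$ and no current pledge is large, the next history is tight, so it fails with probability at least $\eta_{s-1}$. In particular, $\phi<0$ when nobody pledges.

It remains to exclude a viable profile with failure probability exactly $\eta_s$. Suppose there is one. By (∗), each agent makes a large pledge in this round with probability at most $\eta_s/\kappa$. By the previous paragraph, the event that $Z\le m$ and no pledge is large has probability at most $\eta_s/\eta_{s-1}$. Thus
$$\Pr[Z\le m]\le C_s\eta_s .$$

*Step 2:* We show that $Z<m$ is much less likely still. Let $q_1\ge\dots\ge q_n$ be the agents' probabilities of not pledging in this round. Let $j=n-m$, so that $1\le j<n$.

By independence, $q_1\cdots q_j\le\Pr[Z\le m]$. Also $q_{j+1}\le(q_1\cdots q_j)^{1/j}\le(q_1\cdots q_j)^{1/n}$. The event $Z<m$ requires some $j+1$ agents not to pledge. A union bound gives
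$$\Pr[Z<m]\le2^nq_1\cdots q_{j+1}\le2^n(C_s\eta_s)^{1+1/n}.\tag{4}$$

*Step 3:* Let $J$ consist of all agents who pledge from $H$ onward, and let $r$ be the number who had not pledged before $H$. Earlier pledges total at most $(n-r)\delta$. On funding, the at most $r$ members of $J$ therefore pay at least $r\delta$, and
$$\sum_{i\in J}(\theta-x_i-c)\le r(\delta+\varepsilon)-r\delta\le n\varepsilon .$$
On failure, we use $|J|\ge Z$. Now (1), (3) and (4) give
$$0\le n\varepsilon+L\eta_s-cm\big(\eta_s-\Pr[Z<m]\big)\le n\varepsilon-(cm-L)\eta_s/2<0 .$$
This contradiction verifies the hypothesis of Lemma 2. The resulting stage equilibrium fails with probability greater than $\eta_s$, which completes the induction.

*Step 4:* Suppose the constructed equilibrium funded the project with probability one. By (∗), no large pledge would occur on its path. No member of $A$ pledges before round $k$, so every history reached at the start of that round would be tight. The failure probability would then be at least $\eta_t>0$, a contradiction.

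Finally, if $m=m(G,T)\ge1$, some $k$ has $n_k>m(T-k+1)$. So no complete mechanism has budget below $cm$. The bound is trivial if $m(G,T)=0$. Theorem 1 gives the reverse inequality. ∎

**Corollary 1.** *Over networks with $n$ agents and depth $d\le T$,*
$$\max_G L^*(G,T)=c\left\lfloor\frac{n-d}{T-d+1}\right\rfloor .$$
*On every network, a complete mechanism that collects all pledges simultaneously in the final round has budget at least $c(n-1)$.*

*Proof.* Every level is nonempty, so $n_k-1\le n-k$. The ratio $(n-k)/(T-k+1)$ is nondecreasing in $k$ if $n>T$, and is below $1$ if $n\le T$. This proves the upper bound. Equality holds when each of the first $d-1$ levels has one agent. For the last claim, apply Theorem 2 with $A=N$, $k=T$ and $m=n-1$; the case $n=1$ is trivial. ∎

**Explanation:** If success is nearly certain from a tight history, then almost all remaining failures involve at least $m$ pledgers. Their effort exceeds the budget, whichever way the bonuses are divided. The agents' small surplus cannot cover the difference.

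### 6.2 Impact of a Shortfall with Capped Pledges

Both the surplus and the failure probability in Theorem 2 may be very small. For capped pledges, the next theorem removes both limitations and keeps the leading constant.

**Theorem 3.** *Suppose no available pledge exceeds $h^0/n$, and all values are at most $\theta$, where $\theta\ge c$. Let $A$ be $k$-late, $t=T-k+1$ and $|A|>mt$. If $0<a\le1/4$ and*
$$L\le(1-4a)\,cm,\qquad m>a^{-2}\ln\frac{\theta}{ac},$$
*then some equilibrium funds the project with probability at most $e^{-a^2mt}$.*

*Proof.* Step 0 sets up an induction, Step 1 carries it out, and Step 2 applies it.

*Step 0:* Put $\mu=(1-3a)m$ and $\beta=(1-a)m$. We have $e^a-1\le a(1+a)$ and $\mu e^a\le m$. So if $\mathbb EZ\le\mu$, then (2) gives
$$\mathbb Ee^{a(Z-\beta)}\le e^{-a^2m},\qquad \mathbb E[Ze^{a(Z-\beta)}]\le me^{-a^2m}.\tag{5}$$
Consider a history with $s\le t$ rounds left and $r$ agents yet to pledge. We construct an equilibrium that funds with probability at most $e^{-a(r-\beta s)}$ from every such history. For $s=0$ this holds because funding needs all $n$ pledges. For $r\le\beta s$, any stage equilibrium will do.

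*Step 1:* Let $s\ge1$ and $r>\beta s$. By induction, the funding probability after the current round is at most
$$e^{-a(r-\beta s)}e^{a(Z-\beta)}\le e^{a(Z-\beta)} .$$
Suppose a viable profile had $\mathbb EZ=\mu$. Then (1), applied to the current pledgers, would give
$$0\le L-c\mu+\theta\,\mathbb E[Ze^{a(Z-\beta)}]\le-acm+\theta me^{-a^2m}<0 .$$
So Lemma 2, with $\phi=\mathbb EZ-\mu$, gives a stage equilibrium with $\mathbb EZ<\mu$. The first bound in (5) completes the induction.

*Step 2:* Choose any stage equilibria before round $k$. At the start of that round $r\ge|A|>mt$, so $a(r-\beta t)>a^2mt$. ∎

**Explanation:** Take $m=m(G,T)$, and fix $a$ and $\theta/c$. Let all values exceed $h^0/n+c$. Any budget above $cm$ allows certain funding with equal shares. With budget $(1-4a)cm$, the worst equilibrium of every capped mechanism funds with probability tending to zero as $m$ grows.

## 7 Referrals Cannot Replace the Budget

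We now allow pledges of any size and a population whose total value may far exceed the target. The mechanism may also be tailored to the values.

### 7.1 Equilibrium Analysis with Arbitrary Pledges

**Theorem 4.** *Suppose all values are at most $\theta$, where $\theta\ge c$, and put*
$$K=L/c+1+\ln(\theta/c).$$
*Let $A$ be $k$-late and $t=T-k+1$, and suppose that*
$$y=h^0-\vartheta_{N\setminus A}-8K\theta t>0 .$$
*Then some equilibrium funds the project with probability at most $(L+c)/y$. For $k=1$ and $A=N$, this probability is also at most $c/(3\theta)$.*

*Proof.* Step 0 states an invariant. Step 1 shows that it makes funding unlikely, and Step 2 shows that it can be maintained. Step 3 treats the early rounds.

*Step 0:* The *gap* $g$ of a history is $h^0$ minus the amount pledged so far. Call a history with $s\le t$ rounds left *far* if $g>8K\theta s$. A terminal far history is unfunded. We construct an equilibrium with the following property:

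> (∗∗) At every non-terminal far history, $\mathbb EZ<2K$.

At all other histories, choose any stage equilibrium. Note that $L+c\le Kc$. By (2), whenever $\mathbb EZ\le2K$,
$$\mathbb Ee^{Z-5K}\le e^{(2(e-1)-5)K}\le e^{-K}\le c/\theta\le1.\tag{6}$$

*Step 1:* Let $H$ be far, with gap $g$ and $s\ge1$ rounds left. Suppose the equilibrium from $H$ satisfies (∗∗). Let $\tau\ge1$ be the number of rounds until the history first becomes terminal or ceases to be far. Suppose that $Y$ agents pledge a total of $X$ in these rounds, and put $W=Y-5K\tau$.

By (6), the running product of the factors $e^{Z-5K}$, stopped at $\tau$, is a supermartingale. Its expectation after the first round is at most $c/\theta$. Since $W^+=\max(W,0)\le e^W$, we get
$$\theta\,\mathbb EW^+\le c.\tag{7}$$

If the project is eventually funded, the history at time $\tau$ is not far. Then $X\ge g-8K\theta(s-\tau)$, and so
$$\theta Y-X\le\theta W^+-(g-8K\theta s)-3K\theta\qquad\text{on funding.}\tag{8}$$

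Apply (1) to these $Y$ agents. With (7), (8) and $g>8K\theta s$, it gives
$$\Pr[\chi\ge h^0\mid H]\le\frac{L+c}{3K\theta}\le\frac{c}{3\theta}.\tag{9}$$
This bound also holds at terminal far histories.

*Step 2:* Let $H$ be far and non-terminal, and suppose that (∗∗) holds at all later histories. We apply Lemma 2 with $\phi=\mathbb EZ-2K$, which is negative when nobody pledges.

Suppose a viable profile has $\mathbb EZ=2K$. Let $X_1$ be the amount pledged in the current round. By (1),
$$0\le L-2Kc+\mathbb E\big[\mathcal I_{\chi\ge h^0}(\theta Z-X_1)\big].$$
We bound the last term conditionally on the next history.

- If that history is far, (9) gives the bound $cZ/3$.
- If it is not far, then $X_1>8K\theta$, which gives the bound $\theta(Z-8K)^+\le\theta e^{Z-5K}$.

Both bounds are nonnegative, so we may add them. Using (6),
$$0\le L-2Kc+\tfrac23Kc+c\le-\tfrac13Kc,$$
a contradiction. Lemma 2 therefore extends (∗∗) to $H$.

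*Step 3:* Let $H$ be the random history at the start of round $k$, and let $g$ be its gap. The agents who pledged earlier lie in $N\setminus A$ and pledged $h^0-g$ in total. Their sum of $\theta_i-x_i$ is at most
$$\vartheta_{N\setminus A}-h^0+g=-y+(g-8K\theta t).$$

If $H$ is not far, let $J$ consist of these agents and put $W=0$. If $H$ is far, let $J$ also include the $Y$ agents of Step 1, and use (8). In both cases,
$$\sum_{i\in J}(\theta_i-x_i)\le-y+\theta W^+\qquad\text{on funding.}$$
By (1) and (7), $0\le L+c-y\Pr[\chi\ge h^0]$, which is the first claim.

For $k=1$ and $A=N$, every history at the start of round $1$ is far, so (9) gives the second claim. ∎

### 7.2 Impact on Large Populations

**Corollary 2.** *Let all values be at most $\theta$, where $\theta\ge c$. On every network, of any size:*

*(i) If every equilibrium funds the project with probability greater than $1/3$, then*
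$$L\ge\frac{ch^0}{8\theta T}-c\Big(1+\ln\frac\theta c\Big).$$

*(ii) If $L\le\frac{ch^0}{16\theta T}-c(1+\ln\frac\theta c)$, some equilibrium funds the project with probability at most $2(L+c)/h^0$.*

*(iii) If all values equal $\theta\ge2c$, with $n\theta>h^0+nc$ and $T\ge2d$, then any budget above $4ch^0/(\theta T)$ suffices to guarantee funding.*

*Proof.* Parts (i) and (ii) follow from Theorem 4 with $k=1$ and $A=N$. If the bound in (i) is violated, then $y>0$. Under the hypothesis of (ii), $y\ge h^0/2$.

For (iii), take the $r=\lfloor h^0/(\theta-c)\rfloor+1\le n$ agents of lowest level, each pledging $h^0/r<\theta-c$. Lemma 3 gives an admissible plan of width at most $m+1$, where
$$m=\left\lfloor\frac{r-1}{T-d+1}\right\rfloor\le\frac{4h^0}{\theta T}.$$
Apply Theorem 1 to this plan. ∎

**Explanation:** The bounds in (i) and (ii) do not involve $n$ or $\vartheta_N$. With bounded individual values and too small a budget, no threshold of social desirability guarantees funding. For comparison with (ii), a sponsor who staked his budget at fair odds could pay for the whole project with probability $L/h^0$.

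As an example, let $h^0=10^6$, $c=2$ and $T=30$, and let every value be $20$. With a budget of $200$, every mechanism has an equilibrium that funds with probability below $0.0005$, whatever the population. A budget of $4{,}500$ guarantees funding on every network with at least $55{,}556$ agents and depth at most $6$.

## 8 Conclusion

When pledging takes effort, bonuses that are never paid may still require a substantial budget. Its size depends on how many pledges must be gathered in each remaining round. Table 1 collects the results.

| Setting | Requirement on every equilibrium | Budget |
|---|---|---|
| Every common value above $h^0/n+c$ | Certain funding | Infimum exactly $c\,m(G,T)$ |
| The same, worst network of depth $d$ | Certain funding | Infimum exactly $c\lfloor\frac{n-d}{T-d+1}\rfloor$ |
| The same, all pledges in the final round | Certain funding | At least $c(n-1)$ |
| Pledges at most $h^0/n$, bounded $\theta/c$, $m(G,T)\to\infty$ | A fixed positive funding probability | At least $(1-o(1))\,c\,m(G,T)$ |
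| Any pledges and population, values at most $\theta$, $\theta\ge c$ | Funding probability above $1/3$ | At least $\frac{ch^0}{8\theta T}-c(1+\ln\frac\theta c)$ |

*Table 1. Key results under Assumptions 1 to 4.*

Under the hypotheses of Corollary 2(iii), the last bound is tight up to a factor of $32$ and its additive term. We have not determined the best constant there. Mechanisms that conceal the history, or that transfer money between agents after success, lie outside our model.

## References

1. K. Arrow, G. Debreu. Existence of an equilibrium for a competitive economy. *Econometrica* 22, 1954.
2. M. Babaioff, S. Dobzinski, S. Oren, A. Zohar. On Bitcoin and red balloons. *EC*, 2012.
3. M. Bagnoli, B. Lipman. Provision of public goods: fully implementing the core through private contributions. *Review of Economic Studies* 56, 1989.
4. T. Cason, A. Tabarrok, R. Zubrickas. Early refund bonuses increase successful crowdfunding. *Games and Economic Behavior* 129, 2021.
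5. P. Chandra, S. Gujar, Y. Narahari. Crowdfunding public projects with provision point: a prediction market approach. *ECAI*, 2016.
6. P. Chandra, S. Gujar, Y. Narahari. Referral-embedded provision point mechanisms for crowdfunding of public projects. arXiv:1610.01768, 2016.
7. S. Damle, M. H. Moti, P. Chandra, S. Gujar. Designing refund bonus schemes for provision point mechanism in civic crowdfunding. arXiv:1810.11695, 2018.
8. D. Gale. Dynamic coordination games. *Economic Theory* 5, 1995.
9. M. Halac, I. Kremer, E. Winter. Raising capital from heterogeneous investors. *American Economic Review* 110, 2020.
10. T. C. Hu. Parallel sequencing and assembly line problems. *Operations Research* 9, 1961.
11. J. Kleinberg, P. Raghavan. Query incentive networks. *FOCS*, 2005.
12. T. Lattimer, R. Zubrickas. Refund bonuses and revenue equivalence. *Economics Letters* 231, 2023.
13. B. Marsh, A. Ranchal-Pedrosa. Slack and budget breaking in threshold team production. arXiv:2607.06197, 2026.
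14. D. Monderer, M. Tennenholtz. k-Implementation. *Journal of Artificial Intelligence Research* 21, 2004.
15. X. K. Pan. On the equivalence of synchronous coordination game and asynchronous coordination design. arXiv:2411.01879, 2024.
16. I. Segal. Coordination and discrimination in contracting with externalities: divide and conquer? *Journal of Economic Theory* 113, 2003.
17. A. Tabarrok. The private provision of public goods via dominant assurance contracts. *Public Choice* 96, 1998.
18. E. Winter. Incentives and discrimination. *American Economic Review* 94, 2004.
19. R. Zubrickas. The provision point mechanism with refund bonuses. *Journal of Public Economics* 120, 2014.

## Appendix: Scheduling the Batches

The following is Hu's scheduling theorem [10] with time reversed. We include a proof for completeness.

**Lemma 3.** *Let $w\ge1$ be an integer and $T\ge d$. If $n_k\le w(T-k+1)$ for all $k\le d$, the agents of a breadth-first tree of $G$ can be assigned to rounds $1,\dots,T$, at most $w$ to a round, with every agent later than her parent.*

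*Proof.* Fill the rounds in the order $t=T,\dots,1$. Assign the $w$ deepest leaves of the remaining tree to round $t$, or all its leaves if there are fewer, and delete them. The root is never assigned.

We maintain the following invariant: with $t$ rounds unfilled, at most $w(t-k+1)$ remaining agents have level at least $k$, for each $1\le k\le t+1$. It holds initially, and it implies that all remaining levels are at most $t$.

Fix $k\le t$. If $w$ agents of level at least $k$ are deleted, at most $w(t-k)$ such agents remain. Otherwise there were fewer than $w$ leaves of level at least $k$, and all of them were deleted. Every remaining agent of level at least $k$ is then a proper ancestor of one of these leaves. Each leaf has at most $t-k$ such ancestors, so again at most $w(t-k)$ remain.

At $t=0$, the invariant says that every agent has been assigned. A parent is deleted only after all her children, so she receives an earlier round. ∎
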